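# A short convergence proof for the proximal algorithm with backtracked extrapolation in fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen, Zhang and Zhou introduced the algorithm PGSA_BE for minimizing a nonnegative ratio $(f+h)/g$, where $f$ and $g$ are convex and $h$ has a Lipschitz gradient. For a level-bounded objective, they proved convergence of the whole sequence to a critical point in two cases, each requiring the Kurdyka–Łojasiewicz (KL) property of its own auxiliary function. In the first case $\nabla g$ is locally Lipschitz, and in the second the conjugate $g^*$ is calm. We give one short proof of both results under the same standing assumptions and KL hypotheses. The auxiliary functions contain a free variable, which we choose so that the KL inequality yields a bound that telescopes directly. The proof rests on one descent inequality and one subgradient estimate. It needs no nonsmooth quotient rule, uniformized KL lemma or abstract convergence theorem. It also dispenses with two of the original hypotheses: calmness of $g^*$ and local Lipschitz continuity of $f$.

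*MSC:* 90C26, 90C30, 65K05

*Keywords:* Fractional programming; Proximal algorithm; Backtracked extrapolation; Kurdyka–Łojasiewicz property

## 1. Introduction

Fractional programming deals with objectives that are quotients of functions. This paper concerns the problem

$$\min\left\{\frac{f(x)+h(x)}{g(x)}:x\in\Omega\right\},\qquad \Omega:=\{x\in\mathbb R^n:g(x)\ne0\}, \tag{1.1}$$

in the setting of Li, Shen, Zhang and Zhou [11]. Their standing assumptions remain in force throughout.

**Assumption 1.**

- (a) $f:\mathbb R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex, and continuous on $\operatorname{dom}f$.
- (b) $g:\mathbb R^n\to\mathbb R$ is convex, and $g>0$ on $\Omega\cap\operatorname{dom}f$.
- (c) $h:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$.
- (d) $f+h\ge0$ on $\operatorname{dom}f$, and $f+h$ has no zero outside $\Omega$.

Typical instances are the sparse recovery models of [11]. There the numerator is $\lambda\|x\|_1+\frac12\|Ax-b\|_2^2$ restricted to a box, and the denominator is either $\|x\|_2$ or the sum of the $K$ largest values $|x_i|$.

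Dinkelbach's method [9] replaces (1.1) by a sequence of minimizations of $f+h-c_kg$. Proximal variants take a single step on each of these problems [7,8,18]. The proximal-gradient-subgradient algorithm with backtracked extrapolation (PGSA_BE) of [11] adds an extrapolation, which it discards whenever the denominator drops too much.

Every accumulation point of PGSA_BE is critical [11, Theorem 3.4]. The main result of [11] is that the iterates have finite length, and hence converge, if the objective is level-bounded, $f$ is locally Lipschitz on its domain, and one of the following holds:

- $\nabla g$ is locally Lipschitz on $\Omega$, and an auxiliary function $G$ is a KL function [11, Theorem 4.4];
- $g^*$ is calm on its domain, and an auxiliary function $Q$ is a KL function [11, Theorem 4.9].

The functions $G$ and $Q$ are recalled in Section 4. The use of a conjugate in $Q$ follows Liu, Pong and Takeda [12]. The proof in [11] adopts the scheme of [3,5], so each case needs its own quotient rule, sufficient decrease inequality, relative error estimate and abstract convergence theorem.

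Later work on other fractional algorithms bears on the hypotheses. Calmness and local Lipschitz continuity are retained in [19], while the method of [20] needs no extra assumption on the denominator. The closest work is that of Tao [15], who analyzes a variable-smoothing method and obtains subgradients of a potential of type $Q$ from smooth lower supports, without calmness. We use that device too. The analysis in [15] still proves decrease and relative error estimates for each of two potentials, and then applies a general KL framework.

Our simplification is that we never prove that $G$ or $Q$ decreases. The basic descent inequality provides a nonincreasing sequence $E_k$, and we measure every error by

$$s_k:=\sqrt{E_k-E_{k+1}}.$$

Both auxiliary functions contain a term $\kappa\|x-z\|^2$, which [11] evaluates at $(x,z)=(x^{k+1},x^k)$. We treat $z$ as free. Moving it a distance $O(s_k)$ from $x^{k+1}$ raises the function value to at least $E_k$, the level *before* the step, and leaves a subgradient of size $O(s_k)$. The KL inequality then bounds $s_k$ by a telescoping difference. This gives both cases at once, without calmness of $g^*$ or local Lipschitz continuity of $f$ (Theorem 4.2).

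Several other ingredients have precedents. The descent inequality is that of [11], and its derivation is the usual one for extrapolated proximal steps [4,16]. Square roots of merit decrements are summed in analyses of nonmonotone methods [10,13]. Bonettini, Ochs, Prato and Rebegoldi [6] apply the KL inequality at auxiliary points to a surrogate with an extra quadratic variable; see also [17] for a framework with an auxiliary sequence of values. The final telescoping is Łojasiewicz's argument in the discrete form of [1].

Section 2 collects definitions and textbook facts. Section 3 recalls the algorithm and proves subsequential convergence, Section 4 proves the main theorem, and Section 5 concludes. No result of [11] is used without proof.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The extended objective $F$ equals $(f+h)/g$ on $\operatorname{dom}F:=\Omega\cap\operatorname{dom}f$ and $+\infty$ elsewhere. As in [11,18], a point $x\in\operatorname{dom}F$ is *critical* if

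$$0\in\partial f(x)+\nabla h(x)-F(x)\,\partial g(x).$$

For a nonnegative sequence $s_k$, the notation $a_k=O(s_k)$ means that $\|a_k\|\le Cs_k$ for all large $k$, with $C$ independent of $k$.

### 2.1. Fréchet subdifferential

Let $H:\mathbb R^m\to(-\infty,+\infty]$ and $w\in\operatorname{dom}H$. The Fréchet subdifferential $\widehat\partial H(w)$ consists of the vectors $v$ such that

$$H(w')\ge H(w)+\langle v,w'-w\rangle+o(\|w'-w\|)\quad\text{as }w'\to w.$$

The limiting subdifferential $\partial H(w)\supseteq\widehat\partial H(w)$ consists of the limits of vectors $v^j\in\widehat\partial H(w^j)$ with $w^j\to w$ and $H(w^j)\to H(w)$. The definition shows at once that, for $\psi$ differentiable at $w$,

$$\psi\le H\text{ near }w\ \text{ and }\ \psi(w)=H(w)\quad\Longrightarrow\quad\nabla\psi(w)\in\widehat\partial H(w). \tag{2.1}$$

For convex functions, both notions agree with the usual subdifferential. We use the following facts [14, Sections 10, 23 and 24]. The graphs of $\partial f$ and $\partial g$ are closed. The function $g$ is continuous, and $\partial g$ is nonempty-valued and bounded on bounded sets. The conjugate $g^*(y):=\sup_x\{\langle x,y\rangle-g(x)\}$ satisfies the Fenchel–Young inequality

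$$g^*(y)\ge\langle x,y\rangle-g(x),\quad\text{with equality if }y\in\partial g(x). \tag{2.2}$$

### 2.2. Kurdyka–Łojasiewicz property

**Definition 2.1** ([2]). A proper function $H$ is a *KL function* if, for each $\bar w$ with $\partial H(\bar w)\neq\emptyset$, there are an open set $U\ni\bar w$, a number $\eta\in(0,+\infty]$ and a continuous concave function $\phi:[0,\eta)\to[0,+\infty)$ with the following properties. We have $\phi(0)=0$, the function $\phi$ is $C^1$ with $\phi'>0$ on $(0,\eta)$, and

$$\phi'\big(H(w)-H(\bar w)\big)\operatorname{dist}\big(0,\partial H(w)\big)\ge1$$

for all $w\in U$ with $H(\bar w)<H(w)<H(\bar w)+\eta$.

## 3. The algorithm and its subsequential convergence

We state the method of [11] so that $u^{k+1}$ denotes the point from which the accepted step is taken. Here $\operatorname{prox}_{\alpha f}(v)$ is the minimizer of $f+\frac1{2\alpha}\|\cdot-v\|^2$.

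**Algorithm 1 (PGSA_BE).** Let $l=0$ if $h$ is convex and $l=L$ otherwise. Choose $x^{-1}=x^0\in\operatorname{dom}F$ and parameters

$$0<\alpha\le1/L,\qquad 0<\bar\beta<\sqrt{L/(L+l)},\qquad \beta_k\in[0,\bar\beta],\qquad 0<\epsilon<1-\bar\beta^2(1+\alpha l).$$

For $k=0,1,\dots$, do the following.

1. Set $c_k=F(x^k)$, pick $y^{k+1}\in\partial g(x^k)$, and define $T_k(u):=\operatorname{prox}_{\alpha f}\big(u-\alpha\nabla h(u)+\alpha c_ky^{k+1}\big)$.
2. Set $u^{k+1}=x^k+\beta_k(x^k-x^{k-1})$. If $\dfrac{g(T_k(u^{k+1}))}{g(x^k)}<\dfrac{\beta_k^2(1+\alpha l)}{1-\epsilon}$, reset $u^{k+1}=x^k$.
3. Set $x^{k+1}=T_k(u^{k+1})$.

Put $\delta_k:=\dfrac{\|x^k-x^{k-1}\|^2}{2\alpha g(x^k)}$. The following is the only descent inequality we need.

**Lemma 3.1.** *For every $k\ge0$, we have $x^k\in\operatorname{dom}F$ and*

$$c_{k+1}+\delta_{k+1}\le c_k+(1-\epsilon)\delta_k. \tag{3.1}$$

*Proof.* Assume inductively that $x^k\in\operatorname{dom}F$, and write $u=u^{k+1}$. The point $x^{k+1}$ minimizes the $\frac1\alpha$-strongly convex function

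$$m(x):=f(x)+h(u)+\langle\nabla h(u),x-u\rangle+\frac{\|x-u\|^2}{2\alpha}-c_k\big(g(x^k)+\langle y^{k+1},x-x^k\rangle\big).$$

In particular $x^{k+1}\in\operatorname{dom}f$, so $g(x^{k+1})\ge0$. Since $\alpha\le1/L$, $c_k\ge0$ and $g$ is convex, we have $m\ge f+h-c_kg$.

The choice of $l$ gives $h(u)+\langle\nabla h(u),x^k-u\rangle\le h(x^k)+\frac l2\|x^k-u\|^2$. As $f+h-c_kg$ vanishes at $x^k$, it follows that

$$m(x^k)\le\frac{1+\alpha l}{2\alpha}\|x^k-u\|^2\le(1-\epsilon)\,\delta_k\,g(x^{k+1}).$$

The second inequality is trivial if $u$ was reset, and otherwise follows from the test in Step 2. Strong convexity gives $m(x^{k+1})+\frac1{2\alpha}\|x^{k+1}-x^k\|^2\le m(x^k)$. Therefore

$$f(x^{k+1})+h(x^{k+1})+\frac{\|x^{k+1}-x^k\|^2}{2\alpha}\le\big(c_k+(1-\epsilon)\delta_k\big)\,g(x^{k+1}).$$

If $g(x^{k+1})=0$, then $f+h$ vanishes at $x^{k+1}$, contrary to Assumption 1(d). Hence $g(x^{k+1})>0$, and dividing by it gives (3.1). □

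Define $E_k:=c_k+(1-\epsilon/2)\delta_k\ge0$. Then (3.1) reads

$$E_k-E_{k+1}\ge\frac\epsilon2(\delta_k+\delta_{k+1}).$$

So $E_k$ decreases to a limit $c_\star\ge0$, and $s_k:=\sqrt{E_k-E_{k+1}}$ tends to zero. Moreover,

$$\delta_k+\delta_{k+1}=O(s_k^2),\qquad 0\le E_k-c_k=O(s_k^2),\qquad 0\le E_k-c_{k+1}=O(s_k^2), \tag{3.2}$$

where the last relation holds because $E_k-c_{k+1}=s_k^2+(1-\epsilon/2)\delta_{k+1}$. In particular, $\delta_k\to0$ and $c_k\to c_\star$.

The optimality condition for the proximal step is

$$p^{k+1}:=c_ky^{k+1}-\nabla h(u^{k+1})+\frac{u^{k+1}-x^{k+1}}{\alpha}\in\partial f(x^{k+1}).$$

Since $\|u^{k+1}-x^k\|\le\|x^k-x^{k-1}\|$, this vector satisfies

$$\|p^{k+1}+\nabla h(x^{k+1})-c_ky^{k+1}\|\le(L+1/\alpha)\big(\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|\big). \tag{3.3}$$

**Theorem 3.2.** *Under Assumption 1, every accumulation point $x^\star$ of $\{x^k\}$ is a critical point of $F$, and $F(x^\star)=c_\star$.*

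*Proof.* Take all limits along a subsequence on which $x^{k+1}\to x^\star$. Then $\|x^{k+1}-x^k\|^2=2\alpha g(x^{k+1})\delta_{k+1}\to0$. Hence $x^k\to x^\star$, and in the same way $\|x^k-x^{k-1}\|\to0$. After passing to a further subsequence, $y^{k+1}\to y^\star\in\partial g(x^\star)$. By (3.3) and the closedness of the graph of $\partial f$,

$$c_\star y^\star-\nabla h(x^\star)\in\partial f(x^\star).$$

Thus $x^\star\in\operatorname{dom}f$, and continuity gives $f(x^\star)+h(x^\star)=\lim c_{k+1}g(x^{k+1})=c_\star g(x^\star)$. Assumption 1(d) excludes $g(x^\star)=0$. So $F(x^\star)=c_\star$, and the displayed inclusion says that $x^\star$ is critical. □

## 4. Global sequential convergence of PGSA_BE

From now on we assume that $\{x^k\}$ is bounded. This holds whenever $F$ is level-bounded, since $F(x^k)\le E_k\le E_0$. By Lemma 3.1 and Theorem 3.2, the closure $S$ of $\{x^k\}$ is then a compact subset of $\operatorname{dom}F$. Consequently $\{y^k\}$ is bounded and

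$$d_1:=\inf_k g(x^k)>0.$$

Since $g$ is bounded on $S$, (3.2) also gives

$$\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|=O(s_k). \tag{4.1}$$

Fix $\kappa>0$ and $d\in(0,d_1)$. Let $N(x,z):=f(x)+h(x)+\kappa\|x-z\|^2$, and define

$$G(x,z):=\begin{cases}\dfrac{N(x,z)}{g(x)},&x\in\operatorname{dom}F,\\[2mm]+\infty,&\text{otherwise,}\end{cases}$$

$$Q(x,y,z):=\begin{cases}\dfrac{N(x,z)}{\langle x,y\rangle-g^*(y)},&x\in\operatorname{dom}f\text{ and }\langle x,y\rangle-g^*(y)\ge d,\\[2mm]+\infty,&\text{otherwise.}\end{cases}$$

The auxiliary functions of [11] are obtained with $\kappa=(1-\epsilon/2)/(2\alpha)$ and $d<d_1/2$. We treat two cases together.

- **Case A.** $g$ is differentiable on $\Omega$ with a locally Lipschitz gradient. Put $H=G$ and $w=(x,z)$.
- **Case B.** Nothing further is assumed about $g$. Put $H=Q$ and $w=(x,y,z)$.

In either case, $(v,0)$ denotes the vector whose $x$-block is $v$ and whose other blocks vanish. The next lemma supplies the points at which the KL inequality will be applied.

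**Lemma 4.1.** *In either case there are a bounded sequence $\{w^k\}$ and a constant $C>0$ such that:*

- (i) *$H(w^k)\ge E_k$ for all large $k$, and $H(w^k)\to c_\star$;*
- (ii) *for all large $k$, some $v^k\in\widehat\partial H(w^k)$ satisfies $\|v^k\|\le Cs_k$;*
- (iii) *$H(\bar w)=c_\star$ at every accumulation point $\bar w$ of $\{w^k\}$.*

*Proof.* Choose any $z^k$ with $\kappa\|x^{k+1}-z^k\|^2=(E_k-c_{k+1})\,g(x^{k+1})$. By (3.2) this is possible, and

$$N(x^{k+1},z^k)=E_k\,g(x^{k+1}),\qquad z^k-x^{k+1}=O(s_k). \tag{4.2}$$

Define a point $w^k$ and a function $D_k$ by

$$\begin{aligned}
&\text{Case A:}&w^k&=(x^{k+1},z^k),&D_k(w)&=g(x);\\
&\text{Case B:}&w^k&=(x^{k+1},y^{k+1},z^k),&D_k(w)&=g(x^k)+\langle y,x-x^k\rangle.
\end{aligned}$$

The sequence $\{w^k\}$ is bounded. The function $D_k$ majorizes the denominator of $H$, with equality at $w^k$; in Case B this is (2.2) at the point $x^k$. Furthermore,

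$$0\le g(x^{k+1})-D_k(w^k)=O(s_k),\qquad\nabla D_k(w^k)=(y^{k+1},0)+O(s_k). \tag{4.3}$$

In Case A, (4.3) follows from (4.1), because $y^{k+1}=\nabla g(x^k)$ and $\nabla g$ is Lipschitz on the compact set $S$. In Case B it also follows from (4.1), because $\nabla D_k(w^k)=(y^{k+1},x^{k+1}-x^k,0)$ and, by convexity,

$$0\le g(x^{k+1})-D_k(w^k)\le\langle y^{k+2}-y^{k+1},x^{k+1}-x^k\rangle.$$

We first prove Item (i). For large $k$, (4.3) gives $D_k(w^k)>d$, so $w^k\in\operatorname{dom}H$. By (4.2), (4.3) and (3.2),

$$E_k\le H(w^k)=E_k\,\frac{g(x^{k+1})}{D_k(w^k)}=c_k+O(s_k). \tag{4.4}$$

Item (i) follows, since $c_k\to c_\star$ and $s_k\to0$.

For Item (ii), replace $f$ in $N$ by its affine minorant at $x^{k+1}$:

$$N_k(w):=f(x^{k+1})+\langle p^{k+1},x-x^{k+1}\rangle+h(x)+\kappa\|x-z\|^2.$$

Then $N_k\le N$, with equality at $w^k$. By (3.3), (4.1) and (4.2),

$$\nabla N_k(w^k)=(c_ky^{k+1},0)+O(s_k). \tag{4.5}$$

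On $\operatorname{dom}H$, the numerator of $H$ is nonnegative and its denominator is positive, so $H\ge N/D_k\ge N_k/D_k$ there. Thus $N_k/D_k\le H$ near $w^k$, with equality at $w^k$. By (2.1), the gradient $v^k$ of $N_k/D_k$ at $w^k$ lies in $\widehat\partial H(w^k)$. Using (4.3)–(4.5), we get

$$v^k=\frac{\nabla N_k(w^k)-H(w^k)\nabla D_k(w^k)}{D_k(w^k)}=\frac{\big(c_k-H(w^k)\big)(y^{k+1},0)+O(s_k)}{D_k(w^k)}=O(s_k).$$

It remains to prove Item (iii). By (4.1) and (4.2), $\bar w$ has the form $(x^\star,x^\star)$ or $(x^\star,y^\star,x^\star)$, where $x^\star$ is an accumulation point of $\{x^k\}$ and $y^\star\in\partial g(x^\star)$. By (2.2), the denominator of $H$ at $\bar w$ equals $g(x^\star)\ge d_1>d$ in both cases. Hence $H(\bar w)=F(x^\star)=c_\star$ by Theorem 3.2. □

**Theorem 4.2.** *Let Assumption 1 hold, and let $\{x^k\}$ be generated by PGSA_BE. Suppose that $\{x^k\}$ is bounded, as it is when $F$ is level-bounded. Suppose also that, for some $\kappa>0$, one of the following holds:*

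- (A) *$g$ is differentiable on $\Omega$ with a locally Lipschitz gradient, and $G$ is a KL function;*
- (B) *$Q$ is a KL function for some $d$ with $0<d<\inf_kg(x^k)$.*

*Then $\sum_k\|x^{k+1}-x^k\|<+\infty$, and $\{x^k\}$ converges to a critical point of $F$.*

*Proof.* By (4.1) and Theorem 3.2, it suffices to show that $\sum_ks_k<+\infty$. Put $r_k:=E_k-c_\star\ge0$, so that $s_k^2=r_k-r_{k+1}$.

Let $\bar w$ be an accumulation point of the sequence $\{w^k\}$ of Lemma 4.1. Since $H(w^k)\to c_\star=H(\bar w)$ and $v^k\to0$, we have $0\in\partial H(\bar w)$. Let $U,\eta,\phi$ be given by Definition 2.1 at $\bar w$. Choose $K$ such that, for all $k\ge K$,

$$r_k\le H(w^k)-c_\star<\eta\qquad\text{and}\qquad\operatorname{dist}\big(0,\partial H(w^k)\big)\le Cs_k.$$

Consider $k\ge K$ with $w^k\in U$. If $s_k>0$, then $r_k>0$. Since $\phi'$ is nonincreasing, the KL inequality gives $1\le C\phi'(r_k)s_k$. Multiplying by $s_k$ and using the concavity of $\phi$, we obtain

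$$s_k\le C\phi'(r_k)(r_k-r_{k+1})\le C\big(\phi(r_k)-\phi(r_{k+1})\big).$$

The resulting bound on $s_k$ also holds if $s_k=0$. The differences on the right are nonnegative for every $k\ge K$, so

$$\sum_{k\ge K,\ w^k\in U}s_k\le C\phi(r_K)<+\infty.$$

The accumulation points of $\{w^k\}$ form a compact set, which is covered by finitely many such open sets $U$. Their union contains $w^k$ for all but finitely many $k$. Hence $\sum_ks_k<+\infty$. □

Case (A) contains [11, Theorem 4.4] and case (B) contains [11, Theorem 4.9]. Because (B) asks nothing of $g^*$ beyond the KL property of $Q$, it applies to all semialgebraic data.

**Corollary 4.3.** *Let Assumption 1 hold, let $F$ be level-bounded, and let $f,g,h$ be semialgebraic. Then every sequence generated by PGSA_BE has finite length and converges to a critical point of $F$.*

*Proof.* Fix $\kappa>0$ and $d\in(0,d_1)$. By the Tarski–Seidenberg theorem, $g^*$ and $Q$ are semialgebraic. The function $\langle x,y\rangle-g^*(y)$ is upper semicontinuous, so the set where it is at least $d$ is closed. On that set, $Q$ is a nonnegative lower semicontinuous function divided by a positive, finite, upper semicontinuous one. Hence $Q$ is lower semicontinuous, and it is proper by Lemma 4.1. Every proper lower semicontinuous semialgebraic function is a KL function [5, Theorem 3], so Theorem 4.2(B) applies. □

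For example, the corollary allows the denominator $g(x)=|x|+\sqrt{1+x^2}$ on $\mathbb R$, which falls under neither case of [11]. It is not differentiable at $0\in\Omega$. Its conjugate satisfies $g^*(2-t)=-\sqrt{2t-t^2}$ for $0\le t\le1$. Thus $|g^*(2-t)-g^*(2)|/t$ is unbounded as $t\downarrow0$, which means that $g^*$ is not calm at $2$ relative to its domain.

## 5. Conclusion

Both global convergence theorems for PGSA_BE follow from the descent inequality (3.1) and the choice (4.2) of the free variable. That choice lets the KL inequality act at the level $E_k$, so the square roots of the decrements are summable by direct telescoping. Under Assumption 1, boundedness of the iterates and the KL hypotheses of Theorem 4.2, neither calmness of $g^*$ nor local Lipschitz continuity of $f$ is required.
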